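\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal I}
\newcommand{\Oo}{\mathcal O}
\allowdisplaybreaks

\begin{document}
\title{Tight Bounds for Nested Batching in an Input-Queued Switch\\ under Uniform Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n\times n$ input-queued switch with uniform Bernoulli traffic at load $1-\eps$. Ameen and Wang recently showed that batching over $k$ nested time scales gives an expected total queue size of $O(n\log(n/\eps)/\eps^{2^k/(2^k-1)})$. We determine how far any policy of this kind can go. For fixed $\kappa$, large $n$ and $n^{-\kappa}\le\eps\le1/2$, we find the optimal queue size of $k$-level nested batching up to a factor that depends only on $\kappa$. The lower bound holds even when the blocks and schedules are chosen with knowledge of all future arrivals.

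For fixed $k$ and polynomially small $\eps$, the bound of Ameen and Wang is optimal in this class, including its logarithm. For fixed $k$ and fixed $\eps$, the optimum is $\Theta(n\log^{(k)}n)$, with a $k$-fold iterated logarithm. The number of levels necessary and sufficient for the conjectured scaling $O(n/\eps)$ is $\log_2\log(1/\eps)+\log^*n$, up to an additive constant. Nesting is essential to the lower bound: two staggered partitions of time already give $O(n\log(n/\eps)/\eps)$.
\end{abstract}

\section{Introduction}

In an $n\times n$ input-queued switch, the jobs served in one time slot must form a matching between the input and output ports. At load $\rho=1-\eps\ge1/2$, the capacity of the ports alone forces an expected total queue size of $\Omega(n/\eps)$ under uniform traffic. Shah, Tsitsiklis and Zhong~\cite{STZ11} conjectured that this order is attainable. Shah, Walton and Zhong~\cite{SWZ} attained it for $\eps\le n^{-2}$.

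Most progress for larger $\eps$ has come from batching. The basic policy~\cite{NMC,STZ11} collects the arrivals of a block of slots and serves them once the block has ended. Its queue size is $O(n\log n/\eps^2)$. Later policies start service earlier~\cite{STZ16,XZ,WS}, and Xu and Zhong~\cite{XZ} lowered the exponent of $1/\eps$ to $4/3$. Ameen and Wang~\cite{AW} then made the construction recursive. Their policy uses $k$ levels of nested blocks, and each block passes the jobs that it does not serve to its parent. For every fixed $k\ge2$ and $\eps\to0$, it achieves
\begin{equation}\label{eq:AW}
O\!\left(\frac{n\log(n/\eps)}{\eps^{\alpha_k}}\right),\qquad \alpha_k=\frac{2^k}{2^k-1}.
\end{equation}

That policy makes several choices that one might hope to improve. Its blocks have fixed lengths, its slots are allotted to levels in advance, and below the top level it serves only perfect matchings. Could a better use of $k$ levels lower the exponent or remove the logarithm? How many levels does the conjectured scaling require? We know of no earlier lower bound for multi-level batching beyond $\Omega(n/\eps)$.

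\subsection{Our result}
We answer both questions for $n^{-\kappa}\le\eps\le1/2$, where $\kappa$ is any constant. With $\kappa=2$, this range extends to the point where~\cite{SWZ} takes over.

We call a policy a \emph{$k$-level batching policy} if time can be cut into $k$ levels of nested blocks so that every slot serves jobs from a single finished block. Nothing else is assumed. In particular, the blocks and the schedules may depend on the entire future. Theorem~\ref{thm:main} determines the optimal queue size in this class, uniformly in $k$, through a one-dimensional recursion. For fixed $k$ it gives the following orders.

\begin{center}
\begin{tabular}{lcc}
\toprule
Regime & Earlier upper bound & Optimum with $k$ levels\\
\midrule
$\eps=n^{-c}$, $c>0$ fixed & $n\eps^{-\alpha_k}\log n$ \ \cite{AW} & $n\eps^{-\alpha_k}\log n$\\[3pt]
$n^{-\kappa}\le\eps\le(\log n)^{-2^k}$ & $n\eps^{-\alpha_k}\log n$ \ \cite{AW} & $n\eps^{-\alpha_k}(\log n)^{\alpha_k/2}(\log\frac1\eps)^{1-\alpha_k/2}$\\[3pt]
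$\eps\le1/2$ fixed & $n\log n$ \ \cite{NMC} & $n\log^{(k)}n$\\
\bottomrule
\end{tabular}
\end{center}

Thus, for polynomially small $\eps$, no $k$-level batching policy improves~\eqref{eq:AW} by more than a constant factor. When $\eps$ is larger, the logarithm can be reduced. If $k$ may grow, then
\[
\log_2\log(1/\eps)+\log^*n\pm O(1)
\]
levels are necessary and sufficient for a queue size of $O(n/\eps)$, with no logarithmic factor.

The lower bound concerns nested batching and does not apply to all policies. Theorem~\ref{thm:stagger} shows that nesting is the source of the obstruction. Two partitions of time, shifted against each other, already come within a logarithmic factor of $n/\eps$.

\subsection{Proof ideas and policy design}

\paragraph{The lower bound.}
All ports share the slots given to a block, but they receive different numbers of jobs. A block must therefore either leave ports idle or leave jobs behind, and only an $\eps$ fraction of the capacity may be idle in the long run. We show that a block of length $T$ that respects this budget leaves behind at least a fraction of about $\eps/\phi(\eps^2T)$ of its jobs, for an explicit function $\phi$. These jobs wait until the parent block ends, which limits the length of the parent. The top blocks may leave nothing behind, so they need length of order $\log n/\eps^2$.

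The function $\phi$ behaves like a square root below $1$ and like an exponential above $1$. These two ranges produce the terms $\log_2\log(1/\eps)$ and $\log^*n$.

\paragraph{Our policy.}
From~\cite{AW} we take the nested calendar of service slots, the random initial levels of jobs, and the queue of matchings at the top level. We choose the block lengths differently. We also replace the all-or-nothing test for a regular subgraph by a rule that minimizes a convex penalty on the jobs left at each port.

\paragraph{Technical challenge.}
Optimal blocks can be much shorter than $\log n$. A typical batch then has isolated ports and contains no perfect matching, so some idleness is unavoidable. It must be controlled at every port, with constants that do not deteriorate from level to level. We bound its mean by a cut argument and its exponential moments by a deterministic convexity inequality.

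\paragraph{Related ideas.}
Xu and Zhong~\cite[Remark~2]{XZ} observed that the minimum degree limits the number of perfect matchings in a random batch. Our single-block estimate extends this observation to schedules that may idle. Our cut lemma is a defect version of the factor lemma of~\cite{AW}. Classifying an adaptive grid by the first level at which it overtakes a fixed grid is a device from lower bounds for batched bandits~\cite{GHRZ}. Hierarchies of depth $\log\log(1/\eps)$ and $\log^*n$ also occur, separately, in optimal hash tables~\cite{BKZ,BFKKL}. Our staggered example is in the spirit of chaining in flexible manufacturing~\cite{JG}.

\section{Problem setup}

The model is that of~\cite{AW}. In each slot $t=0,1,\dots$, each of the $n^2$ input--output pairs independently receives a job with probability $\rho/n$. The scheduler then serves a set of waiting jobs, no two of which share a port. The switch starts empty, and $Q_\Sigma(t)$ is the number of jobs present when slot $t$ begins. Throughout, $n\ge3$ and $0<\eps=1-\rho\le1/2$. Our upper bounds are on $\sup_t\E Q_\Sigma(t)$. Our lower bounds are on the smaller quantity
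\[
\overline Q=\liminf_{M\to\infty}\frac1M\sum_{t=1}^M\E Q_\Sigma(t).
\]

\begin{definition}\label{def:batching}
A policy is a \emph{$k$-level batching policy} if, on every sample path, there are partitions $\mathcal B_1,\dots,\mathcal B_k$ of time into finite intervals, called \emph{blocks}, with two properties.
\begin{enumerate}
\item[(B1)] Each block of $\mathcal B_j$, $j<k$, lies inside a block of $\mathcal B_{j+1}$, its \emph{parent}.
\item[(B2)] Each slot $t$ in which jobs are served has an \emph{owner}. This is a block $W$, at any level, such that $\max W\le t$ and all jobs served in slot $t$ arrived during $W$.
\end{enumerate}
The partitions, owners and schedules may be arbitrary measurable functions of the whole arrival sequence and of additional randomness. We write $Q_k^*$ for the infimum of $\overline Q$ over this class.
\end{definition}

Blocks at different levels are regarded as different, even when they coincide as intervals. The policy of~\cite{AW} is a $k$-level batching policy.

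\paragraph{Multi-graph representation.}
We identify a set of jobs with a bipartite multi-graph $G$ on the inputs $\I$ and outputs $\Oo$, with one edge per job. The number of edges between $X$ and $Y$ is $e_G(X,Y)$. By K\H onig's theorem, a graph of maximum degree $S$ splits into $S$ matchings.

\paragraph{General notation.}
Logarithms are natural unless a base is shown. We write $\log^{(k)}$ for the $k$-fold iterate, and $\log^*n$ for the least $k$ with $\log^{(k)}n\le1$. For a vector $z$ indexed by ports, $z(X)=\sum_{v\in X}z_v$.

The number $N_v(W)$ of arrivals at port $v$ during an interval $W$ is $\mathrm{Binomial}(n|W|,\rho/n)$, independently over the inputs $v$. If $\xi$ is a centered binomial variable whose mean before centering is at most $T$, then
\begin{equation}\label{eq:mgf}
\E e^{s\xi}\le e^{T(e^s-1-s)}\le e^{s^2T}\qquad(|s|\le1).
\end{equation}

\section{Main result and scheduling policy}

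Let $\ell(x)=\log(e/x)$, and define
\[
\phi(x)=\begin{cases}\sqrt{x/\ell(x)},&0<x\le1,\\ e^{x-1},&x\ge1.\end{cases}
\]
This function is continuous and increasing, and $\phi(x)\ge x$. For $B\ge1$, consider the sequence
\begin{equation}\label{eq:orbit}
x_1=\eps B,\qquad x_{j+1}=B\,\phi(x_j).
\end{equation}
Each $x_j$ increases continuously with $B$, and $x_{j+1}\ge Bx_j$. Set
\[
\Lambda_k=\Lambda_k(n,\eps)=\min\{B\ge1:\ x_k\ge\log n\}.
\]
Informally, $x_j/\eps^2$ is the longest level-$j$ block that is compatible with a mean delay of $B/\eps$.

\begin{theorem}\label{thm:main}
Let $k\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] For every $\kappa\ge1$ there are constants $c_\kappa>0$ and $n_\kappa$, not depending on $k$, with the following property. If $n\ge n_\kappa$ and $n^{-\kappa}\le\eps\le1/2$, then every $k$-level batching policy satisfies
\[
\overline Q\ge c_\kappa\,\Lambda_k\,n/\eps .
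\]
\item[(ii)] There is an absolute constant $C$ such that, for all $n\ge3$ and $\eps\le1/2$, the online $k$-level batching policy of Section~\ref{sec:policy} satisfies
\[
\sup_{t\ge0}\E Q_\Sigma(t)\le C\,\Lambda_k\,n/\eps .
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Solving the recursion gives the explicit statements in the introduction.

\begin{corollary}
Fix $k\ge1$ and $\kappa\ge1$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $n^{-\kappa}\le\eps\le(\log n)^{-2^k}$, then
\[
Q_k^*=\Theta\!\left(\frac{n\,(\log n)^{\alpha_k/2}\,(\log(1/\eps))^{1-\alpha_k/2}}{\eps^{\alpha_k}}\right).
\]
\item[(ii)] If $\eps\le1/2$ is fixed, then $Q_k^*=\Theta(n\log^{(k)}n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\Lambda_1=\log n/\eps$, we may assume $k\ge2$.

(i) Write $\alpha=\alpha_k$ and $h=\log(1/\eps)$. For a constant $\beta>0$, take $B=\beta\eps^{1-\alpha}(\log n)^{\alpha/2}h^{1-\alpha/2}$. The sequence $\hat x_1=\eps B$, $\hat x_{j+1}=B\sqrt{\hat x_j/h}$ has the closed form
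\[
\hat x_j=(B^2/h)(\eps h/B)^{2^{1-j}}.
\]
It is increasing for large $n$, and $\hat x_k=\beta^{2/\alpha}\log n$. Since $\log n\le\eps^{1-\alpha}$, we have $\hat x_{k-1}=h\hat x_k^2/B^2=O_\beta((\eps h)^{\alpha-1})$. Hence $\eps\le\hat x_j\le\eps^{(\alpha-1)/2}$ for $j<k$ and large $n$.

By induction, $\ell(x_j)=\Theta(h)$ for $j<k$ and $x_j=\Theta(\hat x_j)$ for $j\le k$, with constants depending only on $k$. So $x_k<\log n$ for a small enough $\beta$, and $x_k>\log n$ for a large enough $\beta$. This determines the order of $\Lambda_k$.

(ii) Take $B=\Lambda_k$, which tends to infinity. For large $n$ we have $e\le B\le x_j/\eps\le e^{x_j}$, and therefore $e^{x_j}\le x_{j+1}\le e^{2x_j}/2$. Since $x_k=\log n$, it follows that $\eps B\le\log^{(k)}n\le2\eps B$.
\end{proof}

\begin{corollary}
Let $k^*=\log_2\log(1/\eps)+\log^*n$. If $k\ge k^*+3$, the policy of Section~\ref{sec:policy} has $\sup_t\E Q_\Sigma(t)=O(n/\eps)$. Conversely, in the range of Theorem~\ref{thm:main}(i), a $k$-level batching policy with $\overline Q\le Kn/\eps$ must have $k\ge k^*-O_{K,\kappa}(1)$.
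\end{corollary}

\begin{proof}
Take $B=e^4$ and $u_j=\log(1/x_j)$. If $x_j\le1$, then $u_{j+1}=(u_j+\log(1+u_j))/2-4$. Since $\log(1+u)\le\sqrt u$, we get $\sqrt{u_{j+1}}\le(\sqrt{u_j}+1/2)/\sqrt2$ as long as the sequence stays below $1$. During that time,
\[
\sqrt{u_j}\le2^{(1-j)/2}\sqrt{\log(1/\eps)}+1.21 .
\]
Thus $u_i\le5$ at $i=\lceil\log_2\log(1/\eps)\rceil+1$, and then $x_{i+1}\ge1$. From there on each term is at least the exponential of the previous one, so $\log^*n$ further steps reach $n$. Hence $\Lambda_k\le e^4$ for $k\ge k^*+3$.

For the converse, Theorem~\ref{thm:main}(i) gives $x_k\ge\log n$ for $B=\max\{e,K/c_\kappa\}$. Let $i$ be the first index with $x_i\ge1$. Since $\phi(x)\le\sqrt x$ on $(0,1]$, we have $x_i\le B$ and $x_i\le B^2\eps^{2^{1-i}}$. The second inequality gives $i\ge\log_2\log(1/\eps)-\log_2\log B$. The numbers $w_j=2\max\{x_j,B\}$ satisfy $w_i=2B$ and $w_{j+1}\le e^{w_j}$. Therefore $k-i\ge\log^*n-\log^*(2B)-1$.
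\end{proof}

The next theorem, proved in Appendix~\ref{app:stagger}, shows that (B1) cannot be dropped from the lower bound.

\begin{theorem}\label{thm:stagger}
For all $n\ge3$ and $\eps\le1/2$, there is an online policy that satisfies (B2) with two partitions, which are not nested, and has $\sup_t\E Q_\Sigma(t)=O(n\log(n/\eps)/\eps)$.
\end{theorem}

\subsection{The policy}\label{sec:policy}

The policy uses the value of $\rho$. Let $B=\max\{\Lambda_k,256\}$ and define $x_1,\dots,x_k$ by~\eqref{eq:orbit}, so that $x_k\ge\log n>1$. Let $m\le k-1$ be the number of indices with $x_j<1$. We call the levels $j\le m$ \emph{short} and the others \emph{long}. Put $\lambda=10^{10}$. No constant has been optimized.

\paragraph{Levels of blocks.}
Level-$j$ blocks have length $T_j$, the power of two with
\begin{equation}\label{eq:T}
2^{j-m}\lambda x_j\le\eps^2T_j<2^{j-m+1}\lambda x_j .
\end{equation}
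For $j\ge2$, the number $L_j=T_j/T_{j-1}$ of children of a block satisfies
\begin{equation}\label{eq:L}
256\le L_j\le4x_j/x_{j-1}.
\end{equation}
At short levels, put $\ell_j=\ell(x_j)$ and $b_j=720\sqrt{T_j\ell_j}$. At long levels, put $\eps_j=2^{m-j-1}\eps$. Then
\begin{equation}\label{eq:size}
T_j\ge\lambda\ell_j\quad(j\le m),\qquad \eps_jT_j\ge\frac{\lambda x_j}{2\eps}\quad(j>m).
\end{equation}
The second inequality is immediate from~\eqref{eq:T}. For the first, $4^{m-1}x_1\le x_m<1$ gives $T_1\ge2^{1-m}\lambda B^2/x_1\ge\lambda B^2x_1^{-1/2}\ge\lambda\ell_1$, and $\ell_j$ decreases with $j$.

\paragraph{Levels of jobs.}
Let $\pi_j=16b_j/T_j$ for $2\le j\le m$, let $\pi_1=\rho-\sum_{j=2}^m\pi_j$, and let all other $\pi_j$ be zero. Each job independently starts at level $j$ with probability $\pi_j/\rho$. The ratios $b_j/T_j$ fall by a factor of at least $16$ per level, so
\[
\sum_{j\le m}16b_j/T_j\le32\cdot720/\sqrt\lambda<\rho .
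\]
Hence $\pi_jT_j\ge16b_j$ at every short level, including $j=1$. Write $\rho_j=\pi_1+\dots+\pi_j$.

\paragraph{Levels of service slots.}
A level-$j$ block devotes $P_j$ slots in total to levels $1,\dots,j$, where
\[
P_j=\begin{cases}
\lfloor\rho_jT_j-b_j\rfloor,&j\le m,\\
\lceil(\rho+\eps_j)T_j\rceil,&j=m+1,\\
L_jP_{j-1}+\lceil\eps_jT_j\rceil,&j>m+1.
\end{cases}
\]
Its level-$j$ slots are the first $S_j$ slots not taken by lower levels, where $S_1=P_1$ and $S_j=P_j-L_jP_{j-1}$. These numbers are positive. They also fit, because $\eps_jT_j\ge1$ at long levels gives $P_j/T_j\le\rho+2\sum_{i>m}\eps_i\le1$.

\paragraph{Service schedule.}
When a level-$j$ block ends, the policy forms its \emph{batch} $G_j$. The batch consists of the jobs of the block that started at level $j$, together with the jobs promoted by its children. Blocks that end together are processed in increasing order of level.
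\begin{itemize}
\item \textbf{At levels $j<k$.} Select a subgraph $F\subseteq G_j$ of maximum degree at most $S_j$ that minimizes
\[
\sum_{v\in\I\cup\Oo}\exp\bigl(\theta_j(\deg_{G_j}(v)-\deg_F(v))\bigr),
\]
with ties broken uniformly at random. Here $\theta_j=2/\sqrt{T_j}$ at short levels, and $\theta_j=\theta:=\eps/(12\sqrt\lambda)$ at long levels. Serve $F$ in the level-$j$ slots of the next level-$j$ block, and promote the other jobs to the parent.
\item \textbf{At level $k$.} Split $G_k$ into as few matchings as possible and append them to a first-come, first-served queue. This queue is served in the level-$k$ slots.
\end{itemize}
The policy satisfies Definition~\ref{def:batching}. Different blocks of one level behave independently and identically. The rules are symmetric under permutations of either side and under exchanging the sides, so all $2n$ ports have the same marginal behavior.

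\section{Proof of the lower bound}\label{sec:lower}

In this section $n^{-\kappa}\le\eps\le1/2$, constants may depend on $\kappa$, and $n$ is large in terms of $\kappa$.

\subsection{Analysis of a single block}

The first lemma says that an interval must either waste capacity or leave jobs behind, whatever number $\sigma$ of slots it receives. It is proved in Section~\ref{sec:support}.

\begin{lemma}\label{lem:block}
There are constants $c_1>0$ and $C_1\ge2$ such that the following holds with
\[
r(T)=c_1\min\Bigl\{1,\frac{\eps}{\phi(C_1\eps^2T)}\Bigr\},\qquad T_*=\frac{\log n}{C_1\eps^2}.
\]
Call an interval $W$ of length $T$ \emph{typical} if, for every real $\sigma$,
\[
\sum_{v\in\I}(\sigma-N_v(W))^+>8\eps nT\qquad\text{or}\qquad\sum_{v\in\I}(N_v(W)-\sigma)^+\ge nT\,r(T).
\]
Each fixed interval of length $T\le T_*$ is typical with probability at least $1-2e^{-\sqrt n/8}$.
\end{lemma}

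\subsection{Analysis of the hierarchy}

We next compare the random hierarchy of the policy with a deterministic sequence of thresholds.

\begin{lemma}\label{lem:hierarchy}
Let $1=\tau_0<\tau_1<\dots<\tau_k\le T_*$. Let $\delta_1,\dots,\delta_k>0$ satisfy $\sum_j\delta_j\le1/6$ and $\delta_j\tau_j\ge2\tau_{j-1}$. Then every $k$-level batching policy has
\[
\overline Q\ge\frac n2\min_{1\le j\le k}\delta_j^2\,\tau_j\,r(\tau_{j-1}).
\]
\end{lemma}

\begin{proof}
Assume $\overline Q<\infty$, and let $M\to\infty$ along a sequence that attains the lower limit. Since $\E Q_\Sigma(M-i)\ge\E Q_\Sigma(M)-ni$, we have $\sum_{t=1}^M\E Q_\Sigma(t)\ge(\E Q_\Sigma(M))^2/(2n)$. Hence $\E Q_\Sigma(M)=o(M)$.

Intersect all blocks with $[0,M)$. Add a level $0$ whose blocks are single slots and own no slots. Let $W_j(t)$ be the level-$j$ block containing $t$.

For a block $W$, consider the slots in $[0,M)$ that are owned by $W$ or by its descendants, and let $\sigma(W)$ be their number. Let $I(W)$ be $n\sigma(W)$ minus the number of jobs served in these slots. Let $R(W)$ be the number of jobs that arrive during $W$ and are not served in these slots. At input $v$, these slots serve at most $\min\{\sigma(W),N_v(W)\}$ jobs. Therefore
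\[
I(W)\ge\sum_{v\in\I}(\sigma(W)-N_v(W))^+,\qquad R(W)\ge\sum_{v\in\I}(N_v(W)-\sigma(W))^+ .
\]
Call $W$ \emph{wasteful} if $I(W)>8\eps n|W|$. A typical block that is not wasteful satisfies
\begin{equation}\label{eq:R}
R(W)\ge n|W|\,r(|W|).
\end{equation}

\emph{Most slots are clean.} Call $t\in[0,M)$ \emph{clean} if it lies in no wasteful block and in no atypical interval of length at most $T_*$.

The wasteful blocks that have no wasteful ancestor account for disjoint sets of service slots. The sum of their values $I(W)$ is thus at most $nM$ minus the number of jobs served before time $M$. This difference has mean $\eps nM+\E Q_\Sigma(M)$. So wasteful blocks cover at most $M/8+o(M)$ slots in expectation.

By Lemma~\ref{lem:block}, a given slot lies in an atypical interval of length at most $T_*$ with probability at most $2T_*^2e^{-\sqrt n/8}$. This is below $1/16$, since $T_*\le n^{2\kappa}\log n$. The union bound is over all intervals, so it does not matter how the policy chooses its blocks. For large $M$, the expected number of clean slots is therefore at least $3M/4$.

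\emph{Some threshold is often crossed.} The \emph{type} of a clean slot $t$ is the least $j\ge1$ with $|W_j(t)|>\tau_j$, if there is one. If $t$ has no type, then~\eqref{eq:R} applies to $W_k(t)$. The jobs counted by $R(W_k(t))$ are still present at time $M$. Since $r$ is nonincreasing, at most $Q_\Sigma(M)/(nr(\tau_k))$ clean slots have no type, and this has mean $o(M)$.

So for large $M$, at least $M/2$ slots have a type in expectation. Since $\sum_j3\delta_j\le1/2$, there is a $j$ for which the expected number of slots of type $j$ is at least $3\delta_jM$.

\emph{Crossing a threshold causes delay.} Discard the slots $t$ of type $j$ with $\max W_j(t)-t<\delta_j\tau_j$. There are at most $M/\tau_j$ level-$j$ blocks longer than $\tau_j$, and each contains at most $\lceil\delta_j\tau_j\rceil\le2\delta_j\tau_j$ discarded slots. At least $\delta_jM$ slots of type $j$ remain in expectation.

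For a remaining slot $t$, put $W=W_{j-1}(t)$ and $W'=W_j(t)$. Then $|W|\le\tau_{j-1}$, so
\[
R(W)\ge n|W|\,r(\tau_{j-1}),\qquad \max W'-\max W\ge\delta_j\tau_j-\tau_{j-1}\ge\delta_j\tau_j/2 .
\]
A job counted by $R(W)$ is either still present at time $M$, or is served in a slot owned by $W'$ or an ancestor of $W'$. By (B2), it is counted in $Q_\Sigma(s)$ for all $s$ with $\max W<s\le\max W'$. The blocks $W$ obtained in this way are disjoint and cover the remaining slots. Summing over them gives
\[
\sum_{s=1}^M\E Q_\Sigma(s)\ge\delta_jM\cdot n\,r(\tau_{j-1})\cdot\delta_j\tau_j/2 .\qedhere
\]
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}(i)}

On every sample path, the backlog at an input dominates a single-server queue with the same arrivals. The mean of that queue converges to $\rho^2(1-1/n)/(2\eps)$. This proves the claim when $\Lambda_k$ is at most any given constant. We may therefore assume that $B=\Lambda_k/2$ is at least a sufficiently large constant.

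For this $B$, the sequence~\eqref{eq:orbit} has $x_k<\log n$. Let $m\le k$ be the number of indices $j\le k$ with $x_j<1$. Using the $x_j$ directly as thresholds would lose a factor that depends on $k$, so we perturb them. Define
\[
y_j=\begin{cases}2^{m-j}x_j,&j\le m,\\ x_j/2,&j>m,\end{cases}
\qquad g_1=\frac{y_1}\eps,\qquad g_j=\frac{y_j}{\phi(y_{j-1})}\quad(j\ge2).
\]
For $j\le m$ we have $y_j\le x_m<1$. Hence all $y_j$ are below $\log n$. We claim that
\begin{equation}\label{eq:g}
g_j\ge\frac B6\,2^{|j-m-1|/3}.
\end{equation}

First let $j=m+1-i$ with $i\ge0$. If $j=1$, then $g_1=2^{i-1}B$, which suffices. Otherwise we use that, for $u\ge1$ and $ux\le1$,
\[
\phi(ux)/\phi(x)\le\sqrt{u(1+\log u)}\le2u^{2/3}.
\]
Since $y_{j-1}=2^ix_{j-1}$ and $y_j=2^{i-1}B\phi(x_{j-1})$, this gives $g_j\ge2^{i/3}B/4$.

Next let $j=m+1+i$ with $i\ge1$. Then $x_{j-1}\ge2^{i-1}\ge i$ and $\phi(y_{j-1})\le e^{x_{j-1}/2}$. So $g_j\ge Be^{i/2}/(2e)$, and~\eqref{eq:g} is proved.

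Now set
\[
\tau_j=\frac{y_j}{C_1\eps^2},\qquad\delta_j=\frac{2^{-|j-m-1|/6}}{110},\qquad B'=\frac{B}{6\cdot110^2}.
\]
We may assume $B'\ge C_1$. We have $\sum_j\delta_j\le18/110<1/6$, and $\delta_j^2g_j\ge B'$ by~\eqref{eq:g}. Using $\phi(y)\ge y$, we obtain
\[
\delta_1^2\tau_1\ge\frac{B'}{C_1\eps}\ge2,\qquad\delta_j^2\tau_j\ge B'\tau_{j-1}\ge2\tau_{j-1}\quad(j\ge2).
\]
So Lemma~\ref{lem:hierarchy} applies, and $\delta_j^2\tau_j\ge B'/(C_1\eps)$ for every $j$. For $j\ge2$,
\[
\delta_j^2\tau_j\,r(\tau_{j-1})=c_1\min\Bigl\{\delta_j^2\tau_j,\ \frac{\delta_j^2g_j}{C_1\eps}\Bigr\}\ge\frac{c_1B'}{C_1\eps}.
\]
For $j=1$, the inequality $\phi(x)\le\sqrt x\,e^x$ shows that $r(1)\ge c_1e^{-C_1}/\sqrt{C_1}$. Every term of the minimum in Lemma~\ref{lem:hierarchy} is thus $\Omega(\Lambda_k/\eps)$. This proves Theorem~\ref{thm:main}(i).

\section{Proof of the upper bound}\label{sec:upper}

We return to the parameters of Section~\ref{sec:policy}. Fix a level-$j$ block and a port $v$. We use the following variables.
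\begin{itemize}
\item $\xi_j$ is the number of arrivals of the block at $v$ with initial level at most $j$, minus its mean $\rho_jT_j$.
\item $z_j=\deg_{G_j}(v)-S_j$ is the excess of the batch at $v$.
\item For $j<k$, $D_j$ is the number of jobs at $v$ that the block promotes.
\item For $j<k$, the \emph{idleness} $U_j\ge0$ is $P_j$ minus the number of jobs of the block at $v$ that are selected at levels $1,\dots,j$.
\item $V_j$ is the total idleness of the children. It is a sum of $L_j$ independent copies of $U_{j-1}$, and $V_1=0$.
\end{itemize}
With $a_j=\rho_jT_j-P_j$, counting the jobs at $v$ gives
\begin{equation}\label{eq:identity}
z_j=a_j+\xi_j+V_j,\qquad D_j=a_j+\xi_j+U_j .
\end{equation}
At short levels $b_j\le a_j\le2b_j$. At the first long level, $a_{m+1}\le-\eps T_{m+1}/4$.

\subsection{Analysis of the short and long levels}

The short levels cause little idleness, and the long levels rarely overflow. Both statements are proved in Section~\ref{sec:support}.

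\begin{lemma}[Short levels]\label{lem:short}
For $j\le m$,
\begin{enumerate}
\item[(i)] $\E U_j\le e^{-8\ell_j}\sqrt{T_j}$;
\item[(ii)] $\E e^{sU_j}\le\exp(s\eps T_j/\sqrt\lambda)$ for $0\le s\le1/(4\sqrt{T_j})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Long levels]\label{lem:long}
For $m<j\le k$, we have $\E e^{\theta z_j}\le e^{-3x_j}$. For $m<j<k$, we have $\E D_j\le2e^{-3x_j}/\theta$.
\end{lemma}

\subsection{Completing the proof of Theorem~\ref{thm:main}(ii)}

Let $A$ be the number of matchings formed from one level-$k$ batch, which is its maximum degree. Lemma~\ref{lem:long} and $x_k\ge\log n$ give $\E e^{\theta(A-S_k)}\le2n\cdot n^{-3}\le1/2$. Just before each addition, the length $Z$ of the queue of matchings follows the recursion $Z\mapsto(Z+A-S_k)^+$, started from zero. With independent copies $A_1,A_2,\dots$ of $A$,
\[
\E Z\le\sum_{i\ge1}\E\Bigl(\sum_{l=1}^i(A_l-S_k)\Bigr)^+\le\frac1\theta\sum_{i\ge1}2^{-i}=\frac1\theta .
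\]

Consider a job present at time $t$. If it is eventually selected at a level $j<k$, it belongs to the batch of the current or the previous level-$j$ block. The same holds for $j=k$, unless the job is in one of the $Z$ matchings left at the end of the previous level-$k$ block. With $d_j=\E\deg_{G_j}(v)$, we obtain
\begin{equation}\label{eq:total}
\E Q_\Sigma(t)\le2n\sum_{j=1}^kd_j+\frac n\theta .
\end{equation}

First, $d_1\le T_1\le4\lambda B/\eps$. Next let $2\le j\le m+1$. By~\eqref{eq:identity} and Lemma~\ref{lem:short}(i), $\E D_{j-1}\le3b_{j-1}$. Also $\pi_jT_j\le16L_jb_{j-1}$. Hence $d_j=\pi_jT_j+L_j\E D_{j-1}\le19L_jb_{j-1}$, and~\eqref{eq:T} gives
\[
L_jb_{j-1}=720\,T_j\sqrt{\frac{\ell_{j-1}}{T_{j-1}}}
\le\frac{720\cdot2^{j-m+1}\lambda x_j}{\eps\sqrt{2^{j-1-m}\lambda}\;\phi(x_{j-1})}
=O\bigl(2^{(j-m)/2}B/\eps\bigr).
\]
Finally, for $j>m+1$, Lemma~\ref{lem:long} and~\eqref{eq:L} give
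\[
d_j=L_j\E D_{j-1}\le4Be^{x_{j-1}}\cdot\frac{2e^{-3x_{j-1}}}\theta=O\bigl(e^{-2x_{j-1}}B/\eps\bigr).
\]
Both families of bounds sum to $O(B/\eps)$, with absolute constants. Since $B\le256\Lambda_k$, substituting in~\eqref{eq:total} proves Theorem~\ref{thm:main}(ii).

\section{Proofs of supporting lemmas}\label{sec:support}

We use three technical lemmas, which are proved in Appendix~\ref{app:technical}.

\begin{lemma}[Binomial tails]\label{lem:tails}
There is an absolute constant $c_0>0$ such that $N\sim\mathrm{Binomial}(nT,\rho/n)$ satisfies
\begin{align*}
\Pp(N\le\rho T-y)&\ge c_0e^{-10y^2/T}\qquad(0\le y\le T/4),\\
\Pp(N\ge\rho T+y)&\ge c_0e^{-10y^2/T}\qquad(0\le y\le(n-3)T).
\end{align*}
\end{lemma}

\begin{lemma}[Convex selection]\label{lem:select}
Let $G$ be a bipartite multi-graph on $\I\cup\Oo$, let $S\ge0$ be an integer, and let $s>0$. Put $z_v=\deg_G(v)-S$. Among subgraphs of maximum degree at most $S$, let $F$ minimize $\sum_ve^{sD_v}$, where $D_v=\deg_G(v)-\deg_F(v)$. Then
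\begin{enumerate}
\item[(i)] $\sum_v(e^{sD_v}-1)\le2\sum_ve^{sz_v}$;
\item[(ii)] $nS-|E(F)|=\max_{X\subseteq\I,\,Y\subseteq\Oo}\{z(Y)-z(X)-e_G(\I\setminus X,Y)\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Cuts]\label{lem:cuts}
Let $H$ be a bipartite multi-graph on $\I\cup\Oo$ with independent $\mathrm{Binomial}(T,q)$ multiplicities, where $nTq\ge8a>0$. There is a variable $\Gamma=\Gamma(H,a)\ge0$ with $\E\Gamma\le9an\,e^{-a/18}$ and the following property. For every real vector $z$ with $z(\I)=z(\Oo)$, and all $X\subseteq\I$ and $Y\subseteq\Oo$,
\[
z(Y)-z(X)-e_H(\I\setminus X,Y)\le\Gamma+\sum_{v\in\I\cup\Oo}\bigl(|z_v-a|-a/3\bigr)^+ .
\]
\end{lemma}

By the symmetry of the ports, Lemma~\ref{lem:select}(i) gives, for every $j<k$,
\begin{equation}\label{eq:double}
\E e^{\theta_jD_j}\le1+2\,\E e^{\theta_jz_j}.
\end{equation}

\subsection{Proof for a single block}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
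Put $x=\eps^2T$, $\mu=\rho T$ and $N_v=N_v(W)$. In each case below we choose $y$, put $p=c_0e^{-10y^2/T}$, and count the inputs in two tails. Each count is binomial, and Lemma~\ref{lem:tails} will show that its mean is at least $\sqrt n$. By the Chernoff bound, both counts are at least half their means, except with probability $2e^{-\sqrt n/8}$. We show that $W$ is typical on this event.

\emph{Case 1: $C_1x\le1$.} Let $\gamma=1/(80\kappa)$ and $y=\min\{T/4,\sqrt{\gamma T\ell(x)}\}$. Then $y\ge\sqrt{\gamma T}$. Since $x\ge n^{-2\kappa}$,
\[
p\ge c_0(x/e)^{1/(8\kappa)}\ge(c_0/e)\max\{x^{1/8},n^{-1/4}\}.
\]
At least $np/2$ inputs have $N_v\le\mu-y$, and at least $c_0n/2$ have $N_v\ge\mu$. If $\sigma\ge\mu-y/2$, then
\[
\sum_{v\in\I}(\sigma-N_v)^+\ge\frac{npy}4\ge\frac{c_0\sqrt\gamma}{4e}\,x^{-3/8}\,\eps nT>8\eps nT,
\]
provided that $C_1$ is large. If $\sigma<\mu-y/2$, then
\[
\sum_{v\in\I}(N_v-\sigma)^+\ge\frac{c_0ny}4\ge\frac{c_0\sqrt\gamma}4\,nT\min\Bigl\{1,\frac\eps{\phi(x)}\Bigr\}\ge nT\,r(T),
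\]
where we take $c_1=c_0\sqrt\gamma/4$.

\emph{Case 2: $1<C_1x\le\log n$.} Let $y=40\eps T/c_0$. If $C_1$ is large, then $p\ge c_0e^{-C_1x/4}\ge c_0n^{-1/4}$. At least $c_0n/2$ inputs have $N_v\le\mu$, and at least $np/2$ have $N_v\ge\mu+y$. If $\sigma\ge\mu+y/2$, the first sum is at least $c_0ny/4=10\eps nT$. Otherwise the second sum is at least
\[
npy/4\ge10\,\eps nTe^{-C_1x}\ge nT\,r(T).\qedhere
\]
\end{proof}

\subsection{Proof for the short levels}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
We use induction on $j$, and drop the subscript $j$ from $T,\ell,a,\xi,z,D,U,V$. For $j=1$ we have $V=0$, so no induction hypothesis is needed.

(i) The jobs that start at level $j$ form a subgraph $H\subseteq G_j$ with independent $\mathrm{Binomial}(T,\pi_j/n)$ multiplicities, and $\pi_jT\ge16b_j\ge8a$. The sum of $U-V$ over the inputs is $nS_j-|E(F)|$. We bound it by Lemmas~\ref{lem:select}(ii) and~\ref{lem:cuts}. By~\eqref{eq:identity}, $(|z-a|-a/3)^+\le(|\xi|-a/3)^++V$. Taking expectations and dividing by $n$ gives
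\[
\E U\le3\,\E V+2\,\E(|\xi|-a/3)^++9ae^{-a/18}.
\]
For $j\ge2$, the induction hypothesis and~\eqref{eq:L} give
\[
3\,\E V\le3\sqrt{L_j}\,(x_{j-1}/x_j)^8e^{-8\ell}\sqrt T\le\tfrac13e^{-8\ell}\sqrt T .
\]
Applying~\eqref{eq:mgf} with $s=\sqrt{\ell/T}\le1$, and using $sa\ge720\ell$, gives
\[
\E(|\xi|-a/3)^+\le s^{-1}\E e^{s(|\xi|-a/3)}\le2\sqrt T\,e^{-239\ell}.
\]
Finally, $a\ge720\ell$, so $9ae^{-a/18}\le324e^{-a/36}\le324e^{-20\ell}$. Since $\ell\ge1$, each of the three terms is at most $\frac13e^{-8\ell}\sqrt T$.

(ii) Put $s_0=1/\sqrt T$, so that $\theta_j=2s_0$. For $j\ge2$, the bound $L_j\ge256$ allows us to apply the induction hypothesis at $4s_0$. Since $\eps^2T\le2\lambda$,
\[
\E e^{4s_0V}\le\exp\bigl(4\eps\sqrt{T/\lambda}\bigr)\le e^6 .
\]
By~\eqref{eq:mgf}, $\E e^{4s_0\xi}\le e^{16}$. The Cauchy--Schwarz inequality then gives $\E e^{2s_0(z-a)}\le e^{11}$, and~\eqref{eq:double} gives $\E e^{2s_0(D-a)}\le1+2e^{11}\le e^{12}$. Since $U=(D-a)-\xi$, a second application of Cauchy--Schwarz gives $\E e^{s_0U}\le e^6e^2=e^8$.

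We now combine this crude bound with the small mean from (i). Write $u=s_0U$. Since $u\le e^{u/2}$,
\[
\E[ue^{u/4}]\le(\E u)^{1/2}(\E e^u)^{1/2}\le e^{4-4\ell}=x_j^4 .
\]
For $0\le s\le s_0/4$, it follows that $\E e^{sU}\le1+\E[sUe^{sU}]\le1+s\sqrt T\,x_j^4$. Lastly, $x_j\le2^{j-m}$ and~\eqref{eq:T} give $x_j^4\le x_j\le\eps\sqrt{T/\lambda}$. This proves (ii).
\end{proof}

\subsection{Proof for the long levels}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Put $w_j=\theta\eps_jT_j/2$. By~\eqref{eq:size}, $w_j\ge\sqrt\lambda\,x_j/48\ge4x_j\ge4$. We show by induction that $\E e^{\theta z_j}\le e^{-w_j}$.

Let $j=m+1$, so that $z_j\le\xi_j+V_j-\eps T_j/4$. If $m\ge1$, then $\eps^2T_m\le2\lambda$ gives $2\theta\le1/(4\sqrt{T_m})$, and Lemma~\ref{lem:short}(ii) applies at $2\theta$. If $m=0$, then $V_j=0$. In both cases, Cauchy--Schwarz and~\eqref{eq:mgf} give
\[
\E e^{\theta z_j}\le\exp\Bigl(2\theta^2T_j+\frac{\theta\eps T_j}{\sqrt\lambda}-\frac{\theta\eps T_j}4\Bigr)\le e^{-\theta\eps T_j/8}=e^{-w_j}.
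\]

Suppose the bound holds at a long level $j<k$. By~\eqref{eq:double}, $\E e^{\theta D_j}\le1+2e^{-w_j}$. This gives the stated bound on $\E D_j$. No job starts at level $j+1$, so $z_{j+1}+S_{j+1}$ is a sum of $L_{j+1}$ independent copies of $D_j$. Hence
\[
\E e^{\theta z_{j+1}}\le\exp(2L_{j+1}-2w_{j+1})\le e^{-w_{j+1}},
\]
because $w_{j+1}=L_{j+1}w_j/2\ge2L_{j+1}$.
\end{proof}

\appendix

\section{Proofs of technical lemmas}\label{app:technical}

\subsection{Binomial tails}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Put $\nu=nT$, $p=\rho/n\le1/2$ and $\mu=\rho T\ge T/2$. We use the standard estimate
\[
\binom\nu i\Bigl(\frac i\nu\Bigr)^i\Bigl(1-\frac i\nu\Bigr)^{\nu-i}\ge\frac1{\sqrt{8i(1-i/\nu)}}\qquad(0<i<\nu);
\]
see~\cite[Section~17.5]{CT}. The relative entropy of $\mathrm{Bernoulli}(q)$ from $\mathrm{Bernoulli}(p)$ is at most $(q-p)^2/(p(1-p))$. Together these give
\[
\Pp(N=i)\ge(8i+1)^{-1/2}e^{-2(i-\mu)^2/\mu}\qquad(0\le i\le\nu).
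\]
In the stated ranges of $y$, each tail contains at least $\lceil\sqrt\mu/3\rceil$ integers of $[0,\nu]$. Take that many, as close to $\mu$ as possible. Each satisfies $|i-\mu|\le y+2\sqrt\mu$. Hence $2(i-\mu)^2/\mu\le4y^2/\mu+16$ and $8i+1=O(\mu e^{y^2/\mu})$. The sum of their probabilities is at least $c_0e^{-5y^2/\mu}\ge c_0e^{-10y^2/T}$.
\end{proof}

\subsection{Selecting a subgraph}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
(i) Let $\psi$ be the piecewise linear interpolation of $d\mapsto e^{sd}-1$ at the nonnegative integers. It is convex, and $\psi(0)=0$.

For each edge $f$, let $h(f)$ be an endpoint of larger degree, and remove the fraction $z_{h(f)}^+/\deg_G(h(f))$ of $f$. The fraction kept is at most $S/\deg_G(v)$ for both endpoints $v$. So the total amount $\widetilde D_v$ removed at $v$ is at least $z_v$.

At each port, the weights $1/\deg_G(h(f))$ of the incident edges sum to at most one. By Jensen's inequality,
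\[
\sum_v\psi(\widetilde D_v)\le2\sum_{f}\frac{\psi(z_{h(f)}^+)}{\deg_G(h(f))}\le2\sum_v\psi(z_v^+)\le2\sum_ve^{sz_v}.
\]
The incidence matrix of a bipartite graph is totally unimodular. The fractional removal is therefore an average of integral removals whose degree at each $v$ is $\lfloor\widetilde D_v\rfloor$ or $\lceil\widetilde D_v\rceil$. Each of these leaves maximum degree at most $S$, because $z_v$ is an integer. Since $\psi$ is linear between consecutive integers, their average $\psi$-cost is $\sum_v\psi(\widetilde D_v)$. The minimizer $F$ costs no more.

(ii) Subgraphs of maximum degree at most $S$ correspond to integral flows with capacity $S$ at each port and capacity one on each edge. An augmenting path would raise $\deg_F$ at two ports and leave it unchanged elsewhere, which would lower the cost. So $F$ is a maximum flow, and
\[
|E(F)|=\min_{X,Y}\{S(n-|X|)+e_G(X,\Oo\setminus Y)+S|Y|\}.
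\]
Now substitute
\[
e_G(X,\Oo\setminus Y)=e_G(\I\setminus X,Y)+\sum_{v\in X}\deg_G(v)-\sum_{v\in Y}\deg_G(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
Call $(X,Y)$ \emph{admissible} if $X$ and $Y$ lie on opposite sides, in either order, and $|X|\le\min\{2|Y|,2n/3\}$. Write $X^c$ for the complement of $X$ in its own side. Define
\[
\Gamma=\max_{(X,Y)\text{ admissible}}\Bigl(\frac{4a}3|Y|-e_H(X^c,Y)\Bigr)^+ .
\]
Since $z(\I)=z(\Oo)$, the quantity $z(Y)-z(X)-e_H(X^c,Y)$ is unchanged when $(X,Y)$ is replaced by $(Y^c,X^c)$. So we may assume $|X|+|Y|\le n$. The quantity is at most
\[
\sum_v(|z_v-a|-a/3)^++\Bigl[\frac{4a}3|Y|-\frac{2a}3|X|-e_H(X^c,Y)\Bigr].
\]
If $|X|\ge2|Y|$, the bracket is not positive. Otherwise $(X,Y)$ is admissible, and the bracket is at most $\Gamma$.

It remains to bound $\E\Gamma$. For $a<6$, the bound $\Gamma\le4an/3$ suffices, so let $a\ge6$. For an admissible pair with $|Y|=y\ge1$, the count $e_H(X^c,Y)$ is binomial with mean at least $8ay/3$. It falls below $4ay/3$ with probability at most $e^{-ay/3}$. The number of such pairs is at most
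\[
2\binom ny\sum_{i\le2y}\binom ni\le2(en/y)^{3y},
\]
which is at most $2e^{ay/6}$ when $y\ge y_0:=en\,e^{-a/18}$. Pairs with $y<y_0$ contribute at most $4ay_0/3$ to $\Gamma$. Therefore
\[
\E\Gamma\le\frac{4a}3\Bigl(y_0+2n\sum_{y\ge1}e^{-ay/6}\Bigr)\le\frac{4a}3(e+4)\,n\,e^{-a/18}\le9an\,e^{-a/18}.\qedhere
\]
\end{proof}

\section{Two staggered partitions}\label{app:stagger}

\begin{proof}[Proof of Theorem~\ref{thm:stagger}]
For a large absolute constant $C$, let
\[
T=\lceil C\log(n/\eps)/\eps\rceil,\qquad S=\lfloor\rho T\rfloor,\qquad a=\lfloor T/16\rfloor,\qquad p=\lceil1/\eps\rceil .
\]

\emph{The policy.} Cut time into \emph{cells} of $T$ slots, and group the cells into \emph{runs} of $p$ cells. In a run with cells $W_1,\dots,W_p$, put
\[
z_v^{(c)}=a+\sum_{i\le c}(N_v(W_i)-S).
\]
At the end of cell $c<p$, hold back a subgraph of that cell's arrivals with degree sequence $z^{(c)}$, if there is one. If there is none, or if $c=p$, hold back nothing. Combine the other arrivals of the cell with the jobs held back from the previous cell, and split them into as few matchings as possible. Release these to a first-come, first-served queue that is served in every slot.

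Each matching uses jobs from two consecutive finished cells. So (B2) holds for the two partitions of time into pairs of consecutive cells, where one of the partitions begins with the first cell alone.

\emph{Good runs.} Apply Lemma~\ref{lem:cuts} to the arrivals of each cell, which is allowed since $\rho T\ge8a$. Call a run \emph{good} if every cell has $\Gamma<1$ and $|z^{(c)}_v-a|\le a/3$ for all $v$ and $c$. For large $C$, the mean of $z_v^{(c)}-a$ lies in $[0,p]\subseteq[0,a/6]$, and $a/6\ge T/100$. By~\eqref{eq:mgf} with $s=\pm1/(200p)$ and Markov's inequality, a run is bad with probability
\[
\beta\le4np\,e^{-T/(40000p)}+9pan\,e^{-a/18}\le(\eps/n)^{10}.
\]
In a good run, Lemma~\ref{lem:cuts} and integrality give $z^{(c)}(Y)-z^{(c)}(X)\le e_H(\I\setminus X,Y)$ for all $X,Y$, where $H$ is the graph of cell $c$. By the max-flow min-cut theorem, the subgraph to be held back exists. So the first cell releases $S-a$ matchings, the last releases at most $S+4a/3\le2T$, and every other cell releases $S$. The total is at most $pS+a/3\le pT-T/2$. In any run, each cell releases at most $2nT$ matchings.

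\emph{Queue size.} Define the \emph{surplus} of a cell as the number of matchings it releases minus $T$. Attach to each run the variable $J=2npT\,\mathbf 1_{\{\text{run is bad}\}}-T/2$. A whole run has surplus at most $J$, and any consecutive cells within a run have surplus at most $J+3T/2$.

Just after a release, the length of the queue is $T$ plus the largest total surplus of a stretch of cells ending at the current one. Such a stretch meets at most two runs only partially. The length is therefore at most $4T+\max_{i\ge0}(J_1+\dots+J_i)$, where the runs are numbered backwards from the current one.

The $J_i$ are independent and identically distributed, with mean at most $-T/4$ and variance at most $(2npT)^2\beta$. Kingman's inequality~\cite{Kingman} bounds the expected maximum by $\operatorname{Var}(J)/(2|\E J|)\le T$. The queue thus holds at most $5nT$ jobs in expectation at all times. Jobs that have not been released come from the current or the previous cell, and add at most $2nT$. Hence $\sup_t\E Q_\Sigma(t)\le7nT$.
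\end{proof}

\end{document}
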